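# Colocating tasks of arbitrarily many types: a constant-factor approximation for hierarchical and inverse-M side effects

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the side-effects model of colocation, each task has a size and a type, and a matrix of coefficients describes how the types degrade each other's performance. The goal is to allocate tasks to identical machines with minimum total cost. The known algorithms are exponential in the number of types, have a ratio that grows with the coefficients, or require very special coefficients. We remove these limitations when costs are linear and the matrix is an inverse M-matrix. This class contains every hierarchical matrix, in which types share resources according to a tree. For this class we give a polynomial time 110-approximate algorithm, for any number of types and machines and for weighted tasks. The ratio becomes $2+\varepsilon$ when the number of machines is at least a constant (depending on $\varepsilon$) times the logarithm of the range of costs. Unless P = NP, the class admits no approximation scheme, and general positive definite matrices admit no $2^n$-approximation for $n$ tasks. For unweighted tasks, we solve the problem exactly in polynomial time for every fixed inverse M-matrix with positive entries, every fixed hierarchical matrix, and every fixed matrix with two types. In contrast, the problem is strongly NP-hard for a fixed matrix with three types.

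*Keywords:* Scheduling, Combinatorial optimization, Colocation, Approximation algorithms, Inverse M-matrices

## 1. Introduction

Tasks that share a machine in a data center compete for its processors, caches and disks. The resulting slowdown depends on how large the tasks are and on what they do. [Pascual and Rzadca, 2018] capture both effects by giving each task a size and a *type*. A coefficient $\alpha_{s,t}$ measures the impact of a unit of load of type $s$ on a task of type $t$. Their problem, Partition with Side Effects (PSE), is to minimize the total cost of the tasks.

The model forces a choice between accuracy and tractability. An accurate description of a workload needs many types, up to one per application. However, the general exact algorithms and the approximation scheme of [Pascual and Rzadca, 2018] are exponential in the number of types. Their remaining general algorithm has ratio $\alpha_{\max}/\alpha_{\min}$, which is large precisely when some types are much more compatible than others. They conclude that the number of types should be kept small, and they leave open the complexity for a constant number of types.

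The objective of this work is to show that structure in the coefficients can replace a bound on the number of types. Types often form a hierarchy: instances of an application compete strongly, applications of the same family compete less, and unrelated families compete little. The inverse of such a matrix has no positive entry outside the diagonal, that is, the matrix is an *inverse M-matrix*. Our algorithms for many types need only this property.

Our main result is a polynomial time 110-approximate algorithm for PSE with any inverse M-matrix given in the input (Proposition 6.4). There is no restriction on the number of types, the number of machines or the sizes, and tasks may have weights. When the number of machines is at least logarithmic in the range of costs, the ratio can be brought close to 2 (Proposition 7.1). Unless P = NP, the constant cannot be replaced by $1+\varepsilon$, and the assumption cannot be replaced by positive definiteness (Proposition 3.1).

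The same structure gives exact algorithms when tasks are unweighted and the matrix is fixed. The problem is then polynomial for every positive inverse M-matrix and for every $2\times2$ matrix (Proposition 5.1), but strongly NP-hard for some $3\times3$ matrices (Proposition 3.2). It follows that, when each type also has a private resource, a pattern of resource sharing is polynomial for all fixed intensities exactly when it is a hierarchy, unless P = NP (Corollary 5.1).

The paper is organized as follows. Section 2 defines the model, and Section 3 contains the hardness results. Section 4 proves a dominance rule that orders the machines for all types at once, and Section 5 turns it into an exact algorithm. Sections 6 and 7 give the approximation algorithms; they depend only on Section 2. We discuss related work in Section 8 and conclude in Section 9.

## 2. Theory: colocation model and inverse M-matrices

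There are $n$ tasks, $m\le n$ identical machines and $T$ types. Task $j$ has a positive integer size $p_j$, a type $t_j$ and a rational weight $u_j\ge0$. We write $J^t$ for the set of tasks of type $t$. The coefficients $\alpha_{s,t}$ are nonnegative integers, and $\alpha_{\max}$ is the largest one. Rational coefficients can be scaled to integers.

In an allocation, let $L_t(M)$ be the total size of the tasks of type $t$ on machine $M$, and let $\nu_t(M)$ be their number. Put $A=\alpha^\top$. A task of type $t$ on $M$ has cost
$$\lambda_t(M)=\sum_s\alpha_{s,t}L_s(M)=(AL(M))_t .$$
Weighted PSE asks for an allocation minimizing $\sum_j u_j\lambda_{t_j}(M_j)$, where $M_j$ is the machine of $j$. We denote the minimum by OPT. PSE is the case $u_j=1$, and PSE($\alpha$) is PSE with a fixed matrix $\alpha$.

With unit weights, put $w(M)=\alpha\nu(M)$. The total cost is then
$$\sum_M L(M)^\top\alpha\,\nu(M)=\sum_j p_j\,w_{t_j}(M_j). \tag{1}$$
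So, once the vectors $\nu(M)$ are fixed, it is optimal to put the largest tasks of type $t$ on the machines with the smallest $w_t$.

A nonnegative matrix is an *inverse M-matrix* if it is invertible and its inverse has no positive off-diagonal entry. The class is closed under transposition.

A *sharing pattern* is a family $\mathcal S$ of sets of types that contains all singletons. Each $S\in\mathcal S$ stands for a resource used by the types of $S$, with an intensity $c_S>0$. The resulting coefficients are $\alpha_{s,t}=\sum_{S\ni s,t}c_S$. This matrix is *hierarchical* if $\mathcal S$ is laminar (any two sets are nested or disjoint).

A hierarchical matrix is strictly ultrametric: it is symmetric, $\alpha_{s,t}\ge\min(\alpha_{s,r},\alpha_{r,t})$, and $\alpha_{t,t}>\alpha_{t,s}$ for $s\ne t$. Every nonnegative strictly ultrametric matrix is an inverse M-matrix [Martínez et al., 1994]. Other examples are the nonnegative $2\times2$ matrices with positive determinant, and the matrices $(q^{|s-t|})$ with $0<q<1$.

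The following facts are classical [Cottle and Veinott, 1972, Johnson, 1982, Dellacherie et al., 2014]. Inequalities between vectors are coordinatewise.

**Lemma 2.1.** *Let $A$ be an inverse M-matrix and $B=A^{-1}$.*

(a) *If $x\le y$ and $x_t=y_t$, then $(Bx)_t\ge(By)_t$.*

(b) *If for each $t$ we have $x_t\ge0$ or $(Bx)_t\ge0$, then $x\ge0$.*

(c) *We have $A_{tt}B_{tt}\ge1$. If $\lambda=AL$ with $L\ge0$, then $A_{st}\lambda_t\le A_{tt}\lambda_s$.*

(d) *If $D$ is diagonal with positive diagonal entries, then $A+D$ is an inverse M-matrix and $((A+D)^{-1})_{tt}\le1/D_{tt}$.*

(e) *Consider finitely many constraints that together imply $x\ge0$. Suppose each is attached to a type $t$ and has the form $x_t\ge b$ or $(Bx)_t+\beta x_t\ge b$ with $\beta\ge0$. Then there is a least solution, computable by linear programming. In it, each type has a tight constraint.*

*Proof.* Part (a) follows from the signs of $B$. Let $h=A\mathbf 1$, so that $h>0$ and $Bh=\mathbf 1$.

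For (b), suppose $x$ has a negative entry. Take $c>0$ and $t$ such that $x+ch\ge0$ with equality at $t$. Then $x_t<0$, and (a) gives $(Bx)_t+c\le0$, a contradiction.

For (c), we have $1=(BA)_{tt}\le B_{tt}A_{tt}$. The second claim is (b) applied to the vector $(A_{tt}\lambda_s-A_{st}\lambda_t)_s$. This vector vanishes at $t$, and its image under $B$ equals $A_{tt}L_s\ge0$ at each $s\ne t$.

For (d), the proof of (b) also applies to $B+D^{-1}$, which therefore has a nonnegative inverse. Now use $(A+D)^{-1}=D^{-1}-D^{-1}(B+D^{-1})^{-1}D^{-1}$.

For (e), large multiples of $h$ are solutions. By (a), the minimum of two solutions is a solution, so the solution minimizing $\sum_tx_t$ is the least one. If no constraint of type $t$ were tight, we could decrease $x_t$ without violating any constraint. □

## 3. Complexity

In Sections 3–5 all weights are 1. We first show the limits of approximation when the matrix is part of the input.

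**Proposition 3.1.** *Unless P = NP:*

(i) *PSE has no polynomial time $2^n$-approximate algorithm, even for $m=3$ and symmetric positive definite matrices;*

(ii) *PSE has no polynomial time approximation scheme, even for $m=2$, unit sizes and symmetric inverse M-matrices.*

*Proof.* (i) We reduce from 3-Coloring. Given a graph with vertices $1,\dots,n$ and edge set $E$, let $R=2^n(n+2|E|)+1$. Vertex $v$ gives a task of type $v$ and size $R^{2v}$. Put $\alpha_{v,v}=(1+\deg v)R^{2n-2v}$. Put $\alpha_{v,v'}=R^{2n-v-v'}$ for edges, and let the other coefficients be zero.

This matrix is a symmetric scaling of a symmetric, strictly diagonally dominant matrix, so it is positive definite. A proper coloring costs $(n+2|E|)R^{2n}$. If adjacent vertices $v<v'$ share a machine, the cost is at least $p_{v'}\alpha_{v',v}\ge R^{2n+1}$, which is more than $2^n$ times larger.

(ii) Max Cut is APX-hard on cubic graphs [Alimonti and Kann, 2000]. Let $W$ be the adjacency matrix of a cubic graph and fix a rational $0<\eta<1/6$. Take $\alpha=(I-\eta W)^{-1}$, with one unit task per type. An allocation $\sigma\in\{-1,1\}^n$ costs $(\mathbf 1^\top\alpha\mathbf 1+\sigma^\top\alpha\sigma)/2\le2n$. The series of $\alpha$ gives
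$$\big|\sigma^\top\alpha\sigma-n-\eta(3n-4\,\mathrm{cut}(\sigma))\big|\le18\eta^2n .$$
Hence a $(1+\eta^2)$-approximate allocation gives a cut within $10\eta n$ of the maximum, which is at least $3n/4$. □

The next result answers the question of [Pascual and Rzadca, 2018] on a constant number of types, with coefficients that are constant as well.

**Proposition 3.2.** *Let $\alpha$ be a symmetric $3\times3$ matrix. Suppose there is a matrix $\Pi=\mathrm{diag}(\pi_1,\pi_2,\pi_3)$, with positive integers $\pi_t$, such that $F=\Pi\alpha+\alpha\Pi$ is positive definite and $H=\alpha F^{-1}\alpha$ satisfies $H_{12}H_{13}H_{23}<0$. Then PSE($\alpha$) is strongly NP-hard.*

*Such a $\Pi$ exists whenever $\alpha$ is positive definite, $\alpha_{1,3}=0$, and $\alpha_{1,2},\alpha_{2,3}>0$.*

*Proof.* We reduce from the strongly NP-complete Numerical 3-Dimensional Matching [Garey and Johnson, 1979]. After scaling and shifting, an instance consists of three lists of integers $(a_{t,i})_{i\le m}$, $t=1,2,3$, each with sum zero. The question is whether they can be split into $m$ triples of sum zero, each with one number from each list. Constants hidden by $O(\cdot)$ depend only on $\alpha$ and $\Pi$.

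Let $z=(1/H_{23},1/H_{13},1/H_{12})$ and $\kappa=-H_{12}H_{13}H_{23}>0$. The matrix $E=H+\kappa zz^\top$ is diagonal. Define $q(d,y)=\frac12d^\top Fd+y^\top\alpha d$. Then
$$q(d,y)\ge-\tfrac12y^\top Ey+\tfrac\kappa2(z^\top y)^2, \tag{2}$$
with equality for $d=-F^{-1}\alpha y$.

Put $y_{t,i}=Da_{t,i}/z_t$. Here $D$ is a positive integer constant, chosen so that these numbers, and the vectors $F^{-1}\alpha y$ for all triples $y$, are integral. Let $Y=1+\max|y_{t,i}|$, and let $N$ be a sufficiently large constant times $m^4Y^3$.

The instance of PSE($\alpha$) has $m$ machines. For each pair $(t,i)$ it has a *group* of $N$ tasks of type $t$ and size $\pi_t+y_{t,i}/N$. Multiplying the sizes by $N$ makes them polynomially bounded positive integers.

For an allocation, write $\nu(M)=N\mathbf 1+d(M)$ and $L(M)=\Pi\nu(M)+\hat y(M)$. Both $d$ and $\hat y$ sum to zero over the machines. By (1), the cost is
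$$C_0+\sum_Mq(d(M),\hat y(M)),\qquad C_0=mN^2\,\mathbf 1^\top\Pi\alpha\mathbf 1 .$$

Suppose that, for each type, the machines receive consecutive segments of the list of tasks sorted by size. Let $\Delta=\sum_M\|d(M)\|_1$. The $i$-th segment differs from the $i$-th group in at most $2\Delta$ tasks. Associate with $M$ the triple $y(M)$ of the groups corresponding to its three segments. These triples partition the three lists, and $\|\hat y(M)-y(M)\|_\infty\le2\Delta Y/N$. So the cost is
$$C_0+\sum_Mq(d(M),y(M))+O(\Delta^2Y/N). \tag{3}$$
Let $C_1=-\frac12\sum_{t,i}E_{tt}y_{t,i}^2$.

Assume first that the matching instance has a solution. Give each machine one of its triples $y(M)$, and set $d(M)=-F^{-1}\alpha y(M)$. These integer vectors sum to zero, and $\Delta=O(mY)$. For each type $t$, hand out segments in the order of $y_t(M)$. By (2) and (3), the cost is $C_0+C_1+O(m^2Y^3/N)$.

Assume now that there is no solution. By (1), some optimal allocation uses consecutive segments. Its cost is at most $C_0$, the cost obtained with $d=0$. Since $F$ is positive definite and $\|\hat y(M)\|_\infty\le mY$, we get $\Delta^2/(3m)\le\sum_M\|d(M)\|_2^2=O(mY\Delta)$. Thus $\Delta=O(m^2Y)$. Some triple has $|z^\top y(M)|\ge D$. By (2) and (3), the cost is at least $C_0+C_1+\kappa D^2/2-O(m^4Y^3/N)$. The threshold $C_0+C_1+\kappa D^2/4$ therefore separates the two cases.

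For the last claim, take $\pi=(r-1,r,r+1)$ with $r$ large. Then $F/(2r)$ and $2rH$ tend to $\alpha$, so $F$ is positive definite and $H_{12},H_{23}>0$. Let $B=\alpha^{-1}$. The matrix $H^{-1}$ has entries $(\pi_s+\pi_t)B_{st}$. Since $\alpha_{1,3}=0$, the cofactor formula gives $B_{12}B_{23}=B_{13}B_{22}$ and $B_{13}=\alpha_{1,2}\alpha_{2,3}/\det\alpha>0$. Hence
$$H_{13}\det H^{-1}=(4r^2-1)B_{12}B_{23}-4r^2B_{13}B_{22}=-B_{13}B_{22}<0 . \qquad\square$$

## 4. The ordered machines (OrM) property

The rule following (1) orders the machines separately for each type. We show that these orders nearly coincide. An allocation has the *OrM property with constant $K$* if the machines can be numbered so that
$$w_t(M_k)\le w_t(M_l)+K\quad\text{for all }k<l\text{ and each type }t\text{ present on both }M_k\text{ and }M_l .$$

We start with two machines $M,M'$ of an optimal allocation. Let $N=\nu(M)+\nu(M')$, $\delta=\nu(M)-\nu(M')$ and $\gamma=\alpha\delta=w(M)-w(M')$.

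Assume that $\alpha$ is an inverse M-matrix. In this section $B=\alpha^{-1}$. We draw an *arc* from $t$ to $s$ when $B_{ts}<0$. By Lemma 2.1(e), there is a least vector $g$ such that, with $x=-Bg$,
$$g_t\ge|\gamma_t|,\qquad x_t\le N_t,\qquad x_t\le2B_{tt}g_t\qquad\text{for all }t. \tag{4}$$
For each $t$, one of these three constraints is tight. We will try to reallocate the tasks so that $M$ is better than $M'$ by $g_t$ for every type $t$.

**Lemma 4.1.** *Suppose that $g_t\ge3\alpha_{t,t}$ for all $t$. If $N_t>0$ and $\gamma_t\ge0$, then $\gamma_s>0$ for $s=t$ and for every $s$ reachable from $t$ along arcs.*

*Proof.* The cost of the two machines equals a constant minus half of the *gain* $-(L(M)-L(M'))^\top\alpha\delta$. The current allocation therefore maximizes the gain.

Let $\Lambda_t(k)$ be the total size of the $k$ largest tasks of type $t$ on the two machines, interpolated linearly. For $|v|\le N_t$, put
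$$h_t(v)=2\Lambda_t\big((N_t+v)/2\big)-\Lambda_t(N_t).$$
This function is concave and increasing, its slopes are task sizes, and $h_t(0)\ge0$. It gives the largest possible excess load of a machine that has $v$ more tasks of type $t$ than the other.

Let $\sigma_t=1$ if $\gamma_t\ge0$ and $\sigma_t=-1$ otherwise. Put $x^0_t=-\sigma_t\delta_t$. The current gain is at most $\sum_t|\gamma_t|h_t(x_t^0)$. Since $\delta=B\gamma$,
$$x_t-x_t^0+B_{tt}(g_t-|\gamma_t|)=\sum_{s\ne t}|B_{ts}|(g_s-\sigma_t\gamma_s)\ge0 . \tag{5}$$
If the first constraint of (4) is tight, (5) gives $x_t\ge x_t^0$. If another is tight, $x_t\ge0$. In all cases $|x_t|\le N_t$.

Independently for each type, round $(N_t+x_t)/2$ to a neighboring integer at random, preserving the expectation. Put that many of the largest tasks of type $t$ on $M$, and the others on $M'$. The new difference $X_t$ of the numbers of tasks has mean $x_t$. It takes neighboring values with the parity of $N_t$, and $x^0_t$ also has this parity. Hence
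$$\mathrm{Var}X_t\le\min(1,\,2|x_t-x_t^0|).$$

Let $\varphi_t>0$ be a one-sided slope of $h_t$ at $x_t$. The function $h_t$ is linear between the values of $X_t$, and $\alpha x=-g$. So the expected gain is $\sum_t(g_th_t(x_t)-\alpha_{t,t}\varphi_t\mathrm{Var}X_t)$. By optimality, $\sum_t\Phi_t\le0$, where
$$\Phi_t=g_th_t(x_t)-|\gamma_t|h_t(x_t^0)-\alpha_{t,t}\varphi_t\mathrm{Var}X_t .$$

If $N_t=0$, then $x_t=x_t^0=0$ and $\Phi_t=0$. Let $N_t>0$ and put $\eta=g_t-|\gamma_t|$. We show that $\Phi_t\ge0$, with equality only if $\eta=0$ and $x_t=x_t^0$. By concavity,
$$\Phi_t\ge\eta\,h_t(x_t)+\varphi_t\big(|\gamma_t|(x_t-x_t^0)-\alpha_{t,t}\mathrm{Var}X_t\big).$$

*Case 1: $\eta=0$.* Then $x_t\ge x_t^0$, and $\Phi_t\ge\varphi_t(x_t-x_t^0)(g_t-2\alpha_{t,t})$.

*Case 2: $\eta>0$ and $x_t=N_t$.* The variance is zero, $h_t(x_t)>0$ and $x_t\ge x_t^0$. So $\Phi_t>0$.

*Case 3: $\eta>0$ and $x_t=2B_{tt}g_t$.* By concavity and $h_t(0)\ge0$, we have $h_t(x_t)\ge\varphi_tx_t$. Thus
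$$\Phi_t/\varphi_t\ge2B_{tt}g_t\eta+|\gamma_t|(x_t-x_t^0)-\alpha_{t,t}\mathrm{Var}X_t .$$

- If $x_t\le x_t^0$, then $x_t^0-x_t\le B_{tt}\eta$ by (5). The right-hand side is at least $B_{tt}\eta(2g_t-|\gamma_t|-2\alpha_{t,t})>0$.
- If $x_t>x_t^0$ and $|\gamma_t|\ge2\alpha_{t,t}$, the second term covers the third, and the first is positive.
- If $x_t>x_t^0$ and $|\gamma_t|<2\alpha_{t,t}$, then $\eta>\alpha_{t,t}$. As $B_{tt}g_t\ge3$ by Lemma 2.1(c), the first term exceeds the third.

Consequently $x=x^0$, and $g_t=|\gamma_t|$ whenever $N_t>0$. In particular, the type $t$ of the statement has $\gamma_t=g_t$. For any type $r$ with $\gamma_r=g_r$, the left-hand side of (5) at $r$ is zero. So $\gamma_s=g_s$ for every arc from $r$ to $s$. Since $g>0$, the lemma follows by induction along the arcs. □

**Proposition 4.1.** *Let $\alpha$ be an inverse M-matrix with positive entries. Let $Q\ge1$ be an integer that is at least $3B_{tt}/|B_{ts}|$ for every arc from $t$ to $s$. Then every optimal allocation has the OrM property with $K=3\alpha_{\max}Q^{T-1}$.*

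*Proof.* The graph of arcs is strongly connected. Otherwise $B$, and hence $\alpha$, would be block triangular after renumbering the types.

The third constraint of (4) gives $g_t\ge g_s/Q$ for every arc from $t$ to $s$. If two machines have $\|\gamma\|_\infty\ge K$, then all entries of $g$ are at least $3\alpha_{\max}$, and some $N_t$ is positive. By Lemma 4.1, applied to $(M,M')$ or to $(M',M)$, all entries of $\gamma$ have the same strict sign. It now suffices to number the machines by nondecreasing $\sum_tw_t$. □

**Proposition 4.2.** *For every nondiagonal $2\times2$ matrix $\alpha$, every optimal allocation has the OrM property with $K=3\alpha_{\max}$.*

*Proof.* Write $\alpha=\begin{pmatrix}a&b\\c&d\end{pmatrix}$. Call a machine *mixed* if it holds both types. We first show that no two mixed machines have $\gamma_1<-K$ and $\gamma_2>K$. If $ad>bc$, then $\alpha$ is an inverse M-matrix with at least one arc, and the claim follows from Lemma 4.1.

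Let $ad\le bc$, and suppose that such machines exist. The numbers $\delta_1,\delta_2$ have strictly opposite signs. If $\delta_1<0<\delta_2$, then $a|\delta_1|>b\delta_2$ and $d\delta_2>c|\delta_1|$, which gives $ad>bc$. So $\delta_1>0>\delta_2$.

Put $\ell=L(M)-L(M')$. Since $\gamma_1<0$, optimality and (1) imply that the tasks of type 1 on $M$ are at least as large as those on $M'$. They are also more numerous, so $\ell_1>0$. Likewise $\ell_2<0$.

Moving a task of type 1 and size $p$ from $M'$ to $M$ changes the cost by $p(\gamma_1+2a)+a\ell_1+c\ell_2$. This is nonnegative, so $a\ell_1>c|\ell_2|$. Moving a task of type 2 from $M$ to $M'$ similarly gives $d|\ell_2|>b\ell_1$. Again $ad>bc$, a contradiction.

Order the mixed machines by nondecreasing $w_1+w_2$. By the claim, they satisfy the OrM inequalities. Insert the other nonempty machines one by one. A machine holding only type $t$ goes just before the first machine that holds type $t$ and has a larger $w_t$, or last if there is none. Each insertion preserves the inequalities. Empty machines can go anywhere. □

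## 5. Special case: fixed coefficients

The following dynamic program, BestOrM, chooses the vectors $\nu(M_1),\dots,\nu(M_m)$ in this order. A machine with vector $\nu$ offers $\nu_t$ *slots* of type $t$, each with label $(\alpha\nu)_t$. To evaluate a prefix of machines, we fill the slots of each type, from the lowest label up, with the tasks of that type, from the largest down. The *value* of the prefix is the sum of the products of sizes and labels.

A state records the number of machines in the prefix and, for each type $t$:

- the number of slots of type $t$;
- their highest label $H_t$ (equal to 0 if there is no slot);
- the numbers of slots with labels $H_t-K,\dots,H_t$.

A transition appends a vector $\nu$. It must not create more slots than there are tasks of any type, and it must satisfy $(\alpha\nu)_t\ge H_t-K$ whenever $\nu_t>0$.

**Proposition 5.1.** *PSE($\alpha$) is solvable in polynomial time if $\alpha$ is a fixed inverse M-matrix with positive entries, or any fixed $2\times2$ matrix.*

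*Proof.* A diagonal matrix gives independent single-type problems, which are covered by the case $T=1$. In the other cases, take $K$ from Proposition 4.1 or 4.2.

In a transition, slots with labels below $H_t-K$ keep their tasks. So the next state and the increase in value depend only on the current state and on $\nu$. Consider the paths that end with $m$ machines and a slot for every task. By (1), the value of such a path is the cost of an allocation. By the OrM property, one of these paths has value OPT.

Labels are integers between 0 and $n\alpha_{\max}$. There are thus at most $(m+1)\big((n+1)^{K+2}(n\alpha_{\max}+1)\big)^T$ states, each with at most $(n+1)^T$ transitions. A shortest path gives an optimal allocation. □

**Corollary 5.1.** *Let $\mathcal S$ be a sharing pattern. If $\mathcal S$ is laminar, PSE($\alpha$) is polynomial for every fixed choice of positive integer intensities. Otherwise, it is strongly NP-hard for some such choice.*

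*Proof.* If $\mathcal S$ is laminar, types in different maximal sets do not interact. Each maximal set gives a hierarchical matrix with positive entries, to which Proposition 5.1 applies.

Otherwise there are $S,S'\in\mathcal S$ and types $1\in S\setminus S'$, $2\in S\cap S'$ and $3\in S'\setminus S$. Give intensity $c$ to $S$, $S'$, $\{1\}$, $\{2\}$ and $\{3\}$, and intensity 1 to the other sets. As $c$ grows, the submatrix of these three types, divided by $c$, tends to
$$\begin{pmatrix}2&1&0\\1&3&1\\0&1&2\end{pmatrix}.$$
This matrix satisfies the hypothesis of Proposition 3.2. That hypothesis is invariant under scaling and under small symmetric perturbations, so it holds for large $c$. □

## 6. Arbitrarily many types

From now on the tasks have weights, $\alpha$ is an inverse M-matrix given in the input, and $B=A^{-1}$. We denote by $P$ the load vector of all the tasks.

The algorithm has three steps. It solves a linear program, derives from it a *tolerance* for each task, and packs the tasks greedily within their tolerances. We describe the last step first.

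### 6.1. PackByTolerance: a greedy packing

We are given divisible *items*, each with a type, a positive size and a tolerance $d_j\ge0$. Their total load is $P$. A fractional allocation *respects the tolerances* if $\lambda_{t_j}(M)\le d_j$ whenever a part of item $j$ is on $M$.

PackByTolerance fills the machines one at a time. To fill a machine, it sorts the remaining items of each type by nonincreasing tolerance. For each type $t$, it maintains a prefix of *accepted* items, initially empty, of total size $a_t$. The first item after this prefix, if any, is the *next* item of type $t$. The algorithm repeats the following two steps.

1. Compute the least vector $\lambda$ such that $B\lambda\ge a$ and each $\lambda_t$ is at least the tolerance of the next item of type $t$ (Lemma 2.1(e)).
2. If some type $t$ has a next item $j$ with $(B\lambda)_t>a_t+p_j$, accept $j$. Otherwise stop.

The machine then receives the load $B\lambda$. For each type $t$, this load consists of the accepted items and a part of size $(B\lambda)_t-a_t$ of the next item. If there is no next item, then $(B\lambda)_t=a_t$ by tightness.

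A sequence of real vectors $V^0=0,V^1,\dots,V^m$ is a *certificate* if $BV^m\ge P$ and, for all $k<m$ and all $t$,
$$(BV^k)_t\ \ge\ \sum\big\{p_j:\ t_j=t,\ d_j<V_t^{k+1}-V_t^k\big\}. \tag{6}$$
The algorithm does not need to know a certificate.

**Lemma 6.1.** *PackByTolerance runs in polynomial time and respects the tolerances. If a certificate exists, it packs all items on $m$ machines.*

*Proof.* Consider the filling of one machine. When item $j$ of type $t$ is accepted, the constraint $(B\lambda)_t\ge a_t$ is not tight, so $\lambda_t=d_j$. The same holds for a next item that is partly taken at the end. After an acceptance, the old $\lambda$ is still feasible, so $\lambda$ can only decrease. The final cost vector $\lambda$ thus has two properties:

- every item of type $t$ with a part on the machine has $d_j\ge\lambda_t$;
- every item of type $t$ with a part left over has $d_j\le\lambda_t$.

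Each machine needs at most one linear program per item, plus one. Each machine multiplies the common denominator of the remaining sizes by a number of polynomial length, coming from a subdeterminant of $B$. Hence the running time is polynomial.

Let $R^k$ be the load left after $m-k$ machines are filled. We prove $AR^k\le V^k$ by downward induction. For $k=m$, this follows from $BV^m\ge P$ and $A\ge0$.

Assume $AR^{k+1}\le V^{k+1}$. The next machine has cost vector $\lambda=A(R^{k+1}-R^k)$. Fix a type $t$. If some item of type $t$ left over has $d_j\ge V_t^{k+1}-V_t^k$, then $\lambda_t\ge V_t^{k+1}-V_t^k$, and so $(AR^k)_t\le V_t^k$. Otherwise (6) gives $R^k_t\le(BV^k)_t$. Lemma 2.1(b), applied to $V^k-AR^k$, completes the induction.

Finally $AR^0\le0$. Since $A\ge0$ has a positive diagonal, $R^0=0$. □

**Lemma 6.2.** *Suppose that a fractional allocation puts a proportion $f_{jM}$ of task $j$ on machine $M$. In polynomial time we can find an allocation of cost at most*
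$$\sum_{j,M}u_jf_{jM}\lambda_{t_j}(M)+\sum_ju_j\alpha_{t_j,t_j}p_j .$$
*The second sum is at most OPT.*

*Proof.* Send each task $j$ to $M$ with probability $f_{jM}$, independently. Given that $j$ is on $M$, its expected cost is at most $\lambda_{t_j}(M)+\alpha_{t_j,t_j}p_j$. The method of conditional expectations derandomizes this choice. In any allocation, task $j$ costs at least $\alpha_{t_j,t_j}p_j$. □

### 6.2. A linear relaxation

Fix a rational $\varepsilon\in(0,1/2]$. We multiply the diagonal of $A$ by $1+\varepsilon$. From now on, $A$ and $B$ denote the modified matrix and its inverse. By Lemma 2.1(d), $A$ is still an inverse M-matrix, and
$$A_{tt}B_{tt}\le2/\varepsilon .$$
No cost decreases, and no cost increases by a factor of more than $1+\varepsilon$. We keep the notation OPT for the original optimum, and we always apply Lemma 6.2 with the original matrix.

The relaxation describes, separately for each type, the machines sorted by cost along the interval $[0,m]$.

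**Lemma 6.3.** *In time polynomial in the input and in $1/\varepsilon$, we can compute nondecreasing step functions $\omega_t:[0,m]\to\mathbb R_{\ge0}$ and step functions $y_j:[0,m]\to[0,1]$ with the following properties. Put*
$$\Omega_t(x)=\int_0^x\omega_t,\qquad Y_j(x)=\int_0^xy_j,\qquad \ell_j=\int_0^m\omega_{t_j}y_j .$$

(a) *For all $j$, $Y_j(m)=1$, and $\omega_{t_j}\ge A_{t_jt_j}p_j$ wherever $y_j>0$.*

(b) *For all $t$ and $x$, $(B\Omega(x))_t\ge\sum_{j\in J^t}p_jY_j(x)$.*

(c) $\sum_ju_j\ell_j\le(1+\varepsilon)^2\,\mathrm{OPT}$.

*Proof.* Let $\eta=\varepsilon^2/(4T)$. The *levels* are 0 and the numbers $(1+\eta)^i$, $i\ge0$, up to $2\|AP\|_\infty$. There are polynomially many levels.

We first round the cost vector $\lambda=AL$ of a machine. Let $v=\lambda+A\phi$, where $\phi_t=2\eta B_{tt}\lambda_t$. By Lemma 2.1(c),
$$(A\phi)_s\le2\eta\sum_tB_{tt}A_{tt}\lambda_s\le\varepsilon\lambda_s .$$
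Each $\lambda_t$ is either 0 or at least 1, and so is each $v_t$. Round each entry of $v$ down to a level, obtaining $\tilde\lambda$. Then $0\le v-\tilde\lambda\le\eta v\le2\eta\lambda$, and therefore
$$(B\tilde\lambda)_t\ge L_t+\phi_t-B_{tt}(v_t-\tilde\lambda_t)\ge L_t .$$
Thus $B\tilde\lambda\ge L$ and $\lambda\le\tilde\lambda\le(1+\varepsilon)\lambda$.

The linear program has nonnegative variables $\mu_t(r)$, $\mu_{ts}(r,r')$ and $\xi_j(r)$, where $r,r'$ are levels and $s\ne t$. It minimizes $\sum_{j,r}u_j\,r\,\xi_j(r)$ subject to
$$\sum_r\mu_t(r)=m,\qquad\sum_{r'}\mu_{ts}(r,r')=\mu_t(r),\qquad\sum_r\mu_{ts}(r,r')=\mu_s(r'),$$
$$\sum_r\xi_j(r)=1,\qquad\xi_j(r)\le\mu_{t_j}(r),\qquad\xi_j(r)=0\ \text{ if }r<A_{t_jt_j}p_j,$$
$$\sum_{j\in J^t}p_j\xi_j(r)\le B_{tt}\,r\,\mu_t(r)+\sum_{s\ne t}B_{ts}\sum_{r'}r'\mu_{ts}(r,r'). \tag{7}$$

An optimal allocation gives a feasible solution. Let $\mu_t(r)$ count its machines with $\tilde\lambda_t=r$, and let $\mu_{ts}(r,r')$ count those that also have $\tilde\lambda_s=r'$. Let $\xi_j(r)$ indicate that the machine of $j$ has $\tilde\lambda_{t_j}=r$. Then (7) is the sum of the inequalities $L_t\le(B\tilde\lambda)_t$ over the machines with $\tilde\lambda_t=r$. The value of this solution is at most $(1+\varepsilon)^2\mathrm{OPT}$.

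Take an optimal solution of the program. For each $t$, cut $[0,m]$ into intervals $I_t(r)$ of lengths $\mu_t(r)$, in increasing order of $r$. On each nonempty $I_t(r)$, put $\omega_t=r$, and put $y_j=\xi_j(r)/\mu_t(r)$ for $j\in J^t$. Properties (a) and (c) follow.

For (b), let $f(r)$ be the proportion of $I_t(r)$ that lies in $[0,x]$. Multiply (7) by $f(r)$ and sum over $r$. The left-hand side becomes $\sum_{j\in J^t}p_jY_j(x)$, and the first term on the right becomes $B_{tt}\Omega_t(x)$. For $s\ne t$, the numbers $\sum_rf(r)\mu_{ts}(r,r')$ are at most $\mu_s(r')$, and their sum over $r'$ is $x$. As $\omega_s$ is nondecreasing,
$$\sum_{r,r'}r'f(r)\mu_{ts}(r,r')\ge\Omega_s(x).$$
Since $B_{ts}\le0$, property (b) follows. □

We extend all these functions by zero to negative arguments. Each $\Omega_t$ remains convex, and (b) remains true.

### 6.3. The approximation algorithm

Let $j$ be a task and $t=t_j$. Let $a_j$ be the least point with $Y_j(a_j)=1/2$, and put
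$$z_j=a_j-\tfrac12,\qquad b_j=2\big(\Omega_t(z_j+1)-\Omega_t(a_j)\big).$$
Since $y_j\le1$, we have $0\le z_j\le m-1$. Half of the mass of $y_j$ lies after $a_j$, its density is at most 1, and $\omega_t$ is nondecreasing. Hence
$$b_j\le2\ell_j . \tag{8}$$
The number $b_j$ is the slope of the chord of $\Omega_t$ over $[a_j,z_j+1]$. By convexity,
$$\Omega_t(x')-\Omega_t(x)\le(x'-x)\,b_j\qquad\text{if }x\le a_j\text{ and }x\le x'\le z_j+1 . \tag{9}$$

Let $G(z)$ be the cost vector of a machine holding exactly the tasks $i$ with $z_i\le z$. Each of these tasks has $Y_i(z+\frac12)\ge\frac12$. Also, since $y_i\le1$, we have $\min(1,\max(0,x-z_i))\le2Y_i(x)$. Multiplying Lemma 6.3(b) by $A$ gives
$$G(z)\le2\Omega(z+\tfrac12)\quad(z\le m-\tfrac12),\qquad\int_{x-1}^xG(z)\,dz\le2\Omega(x)\quad(x\le m). \tag{10}$$

For $\theta\in[0,1)$, let $\zeta_k=\theta+k-1$ for $k=0,\dots,m$. Let $\zeta(j)$ be the first of these points that is at least $z_j$. Call $j$ *concentrated* if $\Omega_{t_j}(z_j+1)\le\frac{13}2b_j$. We define the tolerances
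$$d_j=\begin{cases}27b_j+2G_{t_j}(\zeta(j))&\text{if }j\text{ is concentrated,}\\27b_j&\text{otherwise.}\end{cases} \tag{11}$$

**Lemma 6.4.** *For every $\theta$, the tasks with tolerances (11) have a certificate.*

*Proof.* Put $U=\Omega+G$, and define for $z\le m$
$$V_t(z)=2\min_{z\le y\le m}\big(\Omega_t(y)+e^{z-y}U_t(z)\big),\qquad V^k=V(\zeta_k).$$
The minimizer $y$ looks ahead of $z$ until the costs $\omega_t$ become large enough to pay for the growth of the exponential term. Since $\zeta_0<0$, we have $V^0=0$.

Fix $k$ and $t$. Let $z=\zeta_k$, and let $y$ attain the minimum for $t$. We have $V(z)\le2(\Omega(y)+e^{z-y}U(z))$, with equality in coordinate $t$. Lemmas 2.1(a) and 6.3(b) give
$$(BV^k)_t\ge\sum_{j\in J^t}p_j\Big(2Y_j(y)+2e^{z-y}\mathbf 1[z_j\le z]\Big).$$

Call $j\in J^t$ *covered* if $a_j\le y$ or $z_j\le z$. The coefficient of a covered task in this sum is at least 1. This is clear if $a_j\le y$. Otherwise $y<a_j\le z+\frac12$, and $2e^{-1/2}>1$.

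For $k=m$ all tasks are covered, so $BV^m\ge P$. To obtain (6), it remains to prove that for $k<m$ every uncovered task $j\in J^t$ satisfies
$$V_t(z+1)-V_t(z)\le d_j .$$

Such a task has $z<z_j$ and $y<a_j<m$. The right derivative at the minimizer $y$ is nonnegative. Therefore
$$e^{z-y}\Omega_t(z)\le e^{z-y}U_t(z)\le\omega_t(y^+)\le b_j . \tag{12}$$

Use $y'=\max(y,z+1)$ in the definition of $V_t(z+1)$. We have $y'\le z_j+1$ and $y'-y\le1$, so (9) gives
$$V_t(z+1)-V_t(z)\le2b_j+2e^{z+1-y'}U_t(z+1). \tag{13}$$
We bound the last term with three facts:

- $e^{z+1-y'}\le1$;
- $e^{z+1-y'}\Omega_t(z)\le e\,b_j$, by (12);
- $\Omega_t(z+1)\le\Omega_t(z)+b_j$, by (9).

*Case 1: $z+1<z_j$.* By (10) and (9),
$$G_t(z+1)\le2\Omega_t(z+\tfrac32)\le2\Omega_t(z)+3b_j .$$
Thus $U_t(z+1)\le3\Omega_t(z)+4b_j$. The right-hand side of (13) is at most $(10+6e)b_j\le27b_j$.

*Case 2: $z+1\ge z_j$.* Then $z+1=\zeta(j)$, and $y-z<a_j-z\le\frac32$. By (9) and (12),
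$$\Omega_t(z_j+1)\le\Omega_t(z)+2b_j\le(e^{3/2}+2)b_j\le\tfrac{13}2b_j .$$
So $j$ is concentrated. The right-hand side of (13) is at most $(4+2e)b_j+2G_t(\zeta(j))\le d_j$. □

Algorithm ShiftAndPack proceeds as follows.

1. Solve the relaxation of Lemma 6.3 with $\varepsilon=1/100$.
2. Choose $\theta$ minimizing $\sum_ju_jd_j$.
3. Run PackByTolerance on the tasks with tolerances (11).
4. Round the result by Lemma 6.2.

**Proposition 6.4.** *ShiftAndPack is a polynomial time 110-approximate algorithm for weighted PSE when $\alpha$ is an inverse M-matrix given in the input.*

*Proof.* The tolerances are rational, and they change only when $\theta$ crosses the fractional part of some $z_i$. So step 2 examines $O(n)$ values, and the algorithm is polynomial.

If $\theta$ is uniform in $[0,1)$, then $\zeta(j)$ is uniform in $[z_j,z_j+1)$. For a concentrated task, (10) gives
$$\mathbb E\,G_{t_j}(\zeta(j))\le2\Omega_{t_j}(z_j+1)\le13b_j .$$
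By (8), every task has $\mathbb E\,d_j\le53b_j\le106\,\ell_j$. The chosen $\theta$ therefore satisfies $\sum_ju_jd_j\le106(1+\varepsilon)^2\mathrm{OPT}$.

By Lemmas 6.4 and 6.1, step 3 packs all tasks on $m$ machines within their tolerances. The tolerances are also respected for the original matrix, whose entries are not larger. By Lemma 6.2, the final cost is at most $(106\cdot1.01^2+1)\,\mathrm{OPT}\le110\,\mathrm{OPT}$. □

## 7. Extension: many machines

Data centers have thousands of machines, and in this regime simpler tolerances give a better ratio. We define the *range of costs* by
$$\rho=\max_j\frac{(\alpha^\top P)_{t_j}}{\alpha_{t_j,t_j}\,p_j}.$$
It compares the cost of a task when all tasks share one machine with its cost when it runs alone. For a hierarchical matrix, $\rho\le\sum_jp_j/\min_jp_j$.

**Proposition 7.1.** *Let $\alpha$ be an inverse M-matrix, let $\varepsilon\in(0,1/2]$ be rational, and suppose that $m\ge(1+\ln\rho)/\varepsilon^2$. In time polynomial in the input and in $1/\varepsilon$, we can find an allocation of weighted cost at most*
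$$(1+\varepsilon)^4\,\mathrm{OPT}+\sum_ju_j\alpha_{t_j,t_j}p_j\ \le\ (2+O(\varepsilon))\,\mathrm{OPT}.$$

*Proof.* Solve the relaxation of Lemma 6.3. For each pair $(j,r)$ with $\xi_j(r)>0$, create an item of type $t_j$, size $p_j\xi_j(r)$ and tolerance $(1+\varepsilon)^2r$. If these items have a certificate, the result follows from Lemmas 6.1, 6.2 and 6.3(c).

Let $h=AP/\rho$. Modifying the diagonal does not increase the ratio that defines $\rho$. So every item $(j,r)$ has $h_{t_j}\le A_{t_jt_j}p_j\le r$. Put $V^0=0$ and, for $k\ge1$,
$$V_t^k=\min_{0\le y\le m}\big(\Omega_t(y)+c_k(y)h_t\big),\qquad c_k(y)=\exp\big(\varepsilon((1+\varepsilon)(k-1)-y)\big).$$
Taking $y=0$ shows that $V^1\le h$, so (6) holds for $k=0$.

Let $k\ge1$, and let $y$ attain the minimum for $t$. By Lemmas 2.1(a) and 6.3(b),
$$(BV^k)_t\ge\sum_{j\in J^t}p_jY_j(y)+c_k(y)P_t/\rho .$$
For $k=m$, we have $c_m(y)\ge\exp(\varepsilon^2m-\varepsilon(1+\varepsilon))\ge\rho$. Hence $BV^m\ge P$.

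For $k<m$, the first sum includes the size of every item $(j,r)$ of type $t$ with $I_t(r)\subseteq[0,y]$. If $(j,r)$ is any other item of type $t$, then $y<m$. The right derivative at $y$ gives $r\ge\omega_t(y^+)\ge\varepsilon c_k(y)h_t$. Using the same $y$ for $k+1$, we get
$$V_t^{k+1}-V_t^k\le\big(e^{\varepsilon(1+\varepsilon)}-1\big)c_k(y)h_t\le(1+\varepsilon)^2r .$$
The last step uses $e^x-1\le x(1+2x/3)$ for $0\le x\le3/4$. This proves (6). □

## 8. Related work

**The side-effects model.** [Pascual and Rzadca, 2018] prove that PSE is NP-hard when the number of types is unbounded. They give exact polynomial algorithms for a single type and for independent or equivalent types. For a constant number of types, they also solve the cases of few machines, few sizes, or influences so large that types never share a machine. The rule following (1) is the source of their ordered sizes property, and BestOrM extends their single-type dynamic program. [Pascual and Rzadca, 2017] minimize the maximum cost instead. They show inapproximability for unboundedly many types, and give an approximation scheme for constant types and coefficients. To our knowledge, no constant ratio was known for the total cost with hierarchical coefficients.

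**Partitioning and packing.** With a single type, the objective also arises in data broadcasting. There the unweighted case is polynomial and the weighted case is strongly NP-hard [Ardizzoni et al., 2005]. Packing items of a single type within tolerances is bin packing with fragile objects [Bansal et al., 2009]. PackByTolerance generalizes the fractional packing of such objects in sorted order. [Onn, 2021] and [Koutecký and Zink, 2020] study partitioning and scheduling with few types, where objects of one type are identical. In PSE, tasks of one type have arbitrary sizes.

**Potential theory.** Lemma 2.1(b) is a form of the domination principle, and the least solutions of Lemma 2.1(e) are variants of the reduced function of potential theory [Dellacherie et al., 2014]. The fact that a minimum of supersolutions is a supersolution, used in Lemma 6.4 and Proposition 7.1, comes from the same theory. Step 2 of PackByTolerance resembles the method of [Chandrasekaran, 1970] for complementarity problems.

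**Rounding techniques.** Independent rounding of a quadratic objective, with a loss equal to its diagonal, follows [Skutella, 2001]. The points $a_j$ are half-completion points in the sense of [Phillips et al., 1998]. Pairwise variables like $\mu_{ts}$ are standard in labeling problems [Chekuri et al., 2004]. Our contribution is the relaxation (7), written with the inverse of the matrix, and its rounding through certificates.

## 9. Discussion and conclusions

For inverse M-matrices, and in particular for hierarchies of types, the number of types is not an obstacle to approximating the total weighted cost within a constant factor. An operator can thus refine a hierarchy down to single applications without losing the guarantee. For unweighted tasks and fixed coefficients, hierarchies can even be solved exactly, while two overlapping resources can already make the problem strongly NP-hard.

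These results are theoretical, and we have not tested the algorithms. The constant 110 is not optimized, and the exponent of BestOrM grows quickly with the coefficients. Of the matrices used in the experiments of [Pascual and Rzadca, 2018], those with two and three types are inverse M-matrices. The one with four types is not.

Corollary 5.1 classifies sharing patterns, not individual matrices. We leave open a classification of all fixed matrices with three or more types. We also leave open whether hierarchical matrices admit an approximation scheme for arbitrarily many types, and whether the constant ratio extends to convex costs.

## References

Alimonti, P., Kann, V., 2000. Some APX-completeness results for cubic graphs. Theoretical Computer Science 237, 123–134.

Ardizzoni, E., Bertossi, A. A., Pinotti, M. C., Ramaprasad, S., Rizzi, R., Shashanka, M. V. S., 2005. Optimal skewed data allocation on multiple channels with flat broadcast per channel. IEEE Transactions on Computers 54, 558–572.

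Bansal, N., Liu, Z., Sankar, A., 2009. Bin-packing with fragile objects and frequency allocation in cellular networks. Wireless Networks 15, 821–830.

Chandrasekaran, R., 1970. A special case of the complementary pivot problem. Opsearch 7, 263–268.

Chekuri, C., Khanna, S., Naor, J., Zosin, L., 2004. A linear programming formulation and approximation algorithms for the metric labeling problem. SIAM Journal on Discrete Mathematics 18, 608–625.

Cottle, R. W., Veinott, A. F., 1972. Polyhedral sets having a least element. Mathematical Programming 3, 238–249.

Dellacherie, C., Martínez, S., San Martín, J., 2014. Inverse M-Matrices and Ultrametric Matrices. Lecture Notes in Mathematics 2118, Springer.

Garey, M. R., Johnson, D. S., 1979. Computers and Intractability: A Guide to the Theory of NP-Completeness. Freeman.

Johnson, C. R., 1982. Inverse M-matrices. Linear Algebra and its Applications 47, 195–216.

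Koutecký, M., Zink, J., 2020. Complexity of scheduling few types of jobs on related and unrelated machines. arXiv:2009.11840.

Martínez, S., Michon, G., San Martín, J., 1994. Inverse of strictly ultrametric matrices are of Stieltjes type. SIAM Journal on Matrix Analysis and Applications 15, 98–106.

Onn, S., 2021. The complexity of vector partition. arXiv:2109.06569.

Pascual, F., Rzadca, K., 2017. Optimizing egalitarian performance in the side-effects model of colocation for data center resource management. In: Euro-Par, Proc. LNCS 10417, Springer. arXiv:1610.07339.

Pascual, F., Rzadca, K., 2018. Colocating tasks in data centers using a side-effects performance model. European Journal of Operational Research 268, 450–462.

Phillips, C., Stein, C., Wein, J., 1998. Minimizing average completion time in the presence of release dates. Mathematical Programming 82, 199–223.

Skutella, M., 2001. Convex quadratic and semidefinite programming relaxations in scheduling. Journal of the ACM 48, 206–242.
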